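\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sat}{sat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{The Price of Bounded Output: Sharp Limits on\\ Noisy Imitation by Fully Actuated Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following a demonstrated motion online is a basic task of a pattern generator in rehabilitation and teleoperation.
This paper determines how accurately it can be done when the output must respect the limits of the robot.
We consider a fully actuated nonlinear robot whose input acts on the $r$th derivative of the joint position and is confined to a compact convex set.
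The robot and a demonstrator with the same dynamics start from the same rest posture.
The demonstrator keeps a reserve $m$ from all limits, and only its position is measured, with an error of at most $\delta$.
Let $m$ be small and let $\delta$ be below a specified power of $m$.
We prove that the least worst-case tracking error over all causal generators has order $\delta/m^{r-1}$ if the input set is a polytope, and order $\delta/m^{r-1/2}$ if it is curved.
Every semialgebraic input set is of one of these two kinds.
A linear filter followed by a static saturation attains both orders.
For linear dynamics and convex limits the reserve may be zero, and the optimal errors then have orders $\delta^{1/r}$ and $\delta^{2/(2r+1)}$ as $\delta\to0$.
Finally, for $r\ge2$ and small noise, a time lag of order $(\delta/m)^{1/r}$ is necessary and sufficient for keeping the error of order $\delta$ as $m\to0$.
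\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{emonstrated} motions are a common source of desired trajectories in robotics.
A therapist shows an exercise, or an operator moves a master arm, and the robot is expected to follow.
An online trajectory generator stands between the sensor and the joint controller.
Its output should stay close to the demonstration and must never ask for more than the robot can do.

Pasandi, Sadeghian, Keshmiri and Pucci \cite{pasandi} designed a programmable Central Pattern Generator (CPG) whose output respects joint position and velocity limits.
One parameter selects between trajectory tracking, where the timing is prescribed, and limit cycle tracking, where a constant time shift is accepted.
They propose the first option for an \emph{imitating mode}, in which the desired trajectory is measured online from a human or another robot.
Their design leaves four matters open:
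\begin{enumerate*}[label=(\roman*)]
\item it uses exact derivatives of the desired trajectory, which a position sensor does not supply;
\item it does not bound acceleration, torque or jerk;
\item its convergence theorem covers a region smaller than the feasible one, and the saturation added to admit the remaining trajectories is not analyzed;
\item the benefit of accepting a time shift is shown by simulation only.
\end{enumerate*}
Behind them is one question.
Can a generator with bounded output follow every feasible demonstration about as accurately as it is measured?

This paper answers the question for all causal generators at once.
Let $r$ be the order of the highest limited derivative, let $\delta$ bound the position measurement error, and let the demonstration keep a reserve $m$ from the limits.
Put $\kappa=0$ if the input limit is a polytope and $\kappa=1/2$ if it is curved (Section~\ref{sec:shape}).
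For a fully actuated robot that starts at rest together with the demonstrator, the least possible worst-case error is, up to constant factors,
\begin{equation}
\label{eq:law}
\frac{\delta}{m^{\,r-1+\kappa}},\qquad\text{for small $m$ and }\delta\le c_0m^{r+\kappa}.
\end{equation}
The noise gain is therefore bounded as $m\to0$ in exactly one case, namely $r=1$ with a polytope.
This is the case treated in \cite{pasandi}.
Jointwise torque limits force a gain of order $1/m$, and jointwise jerk limits a gain of order $1/m^2$.

The contribution has four parts.
First, we give an explicit generator that attains \eqref{eq:law}, allowing nonlinear dynamics and nonconvex state limits.
Second, we prove that no generator does better, whatever its memory or computing power.
Third, for linear dynamics and convex limits, we extend the law to zero reserve, where the optimal error has order $\delta^{1/(r+\kappa)}$.
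Fourth, for $r\ge2$ and small noise, we find the order of the smallest time shift that removes the amplification.

Section~\ref{sec:related} discusses earlier results, and Sections~\ref{sec:notation} and \ref{sec:background} set up the problem.
The generator appears in Section~\ref{sec:generator}, its optimality in Section~\ref{sec:price}, and the effect of a lag in Section~\ref{sec:lag}.
Section~\ref{sec:examples} works out examples and Section~\ref{sec:conclusion} concludes.
The proofs are collected in the appendices.

\section{Related Work}
\label{sec:related}

Four groups of methods bear on the problem.
\begin{enumerate}
\item \textbf{Bounded output generators} include the CPG of \cite{pasandi}, nonlinear smoothing filters \cite{zanasi}, and time-optimal online generators \cite{kroger,berscheid}.
They enforce limits on several derivatives and are designed for an exactly known target.
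\item \textbf{Reference governors and predictive controllers} handle general constraints \cite{garone,kohler}.
Their robust versions tighten the constraints to absorb errors, which gives sufficient conditions for a particular scheme.
\item \textbf{Higher-order sliding modes} achieve an error proportional to $\delta$ for every $r$ from position measurements, when the control gain is large enough \cite{levant}.
The best accuracy of causal differentiation has also been studied \cite{seeber}.
These results do not determine how the optimal tracking error depends on a small reserve.
\item \textbf{Pursuit games with imprecise sensing} are the closest earlier work.
For two players with the same speed limit, Rote \cite{rote} showed that bounded sensing errors let the distance grow like $t^{1/3}$ in the Euclidean plane, while it can be kept bounded for a polyhedral speed limit.
The contrast between polytopes and discs at $r=1$ is thus due to him.
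Klein and Suri \cite{klein} studied the speed advantage needed by a Euclidean pursuer under relative errors.
Neither game has inertia.
\end{enumerate}
Table~\ref{tab:related} compares these groups.
To our knowledge, the law \eqref{eq:law} is new for every $r\ge2$, and also for general curved limits and nonlinear robots.
The same holds for the lag threshold.

\begin{table}[!t]
\centering
\caption{Scope of the available guarantees}
\label{tab:related}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Order $r$ & Noise & Sharp price of limits\\\hline
Bounded output generators & $\le3$ & & \\\hline
Governors, predictive control & any & \checkmark & \\\hline
Sliding modes & any & \checkmark & \\\hline
Pursuit games & $1$ & \checkmark & \checkmark\\\hline
This paper & any & \checkmark & \checkmark\\\hline
\end{tabular}
\end{table}

Several of our tools are borrowed.
The generator uses a sliding variable with a boundary layer \cite{slotine}, and the fact that averaging preserves convex limits, as in smoothing filters \cite{biagiotti}.
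Shrinking a motion toward an interior point is standard in set-theoretic control \cite{blanchini}.
The lower bound releases information through a bounded martingale, as in repeated games with incomplete information \cite{mertens}.
Here the martingale drives the costate of a Pontryagin extremal.

\section{Notations and Definitions}
\label{sec:notation}

\begin{itemize}[leftmargin=*]
\item $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball, and $\|\cdot\|_1$ is the $L^1$ norm of a function of time.
\item $D=d/dt$, $y^{(j)}=D^jy$, and $*$ denotes convolution in time.
\item \emph{Smooth} means infinitely differentiable.
\item $\omega\ge0$ is a fixed smooth function with support in $(0,1)$ and integral one.
\item $c$ and $C$ are positive constants that may change from line to line.
All constants, including those in $O(\cdot)$, depend only on the robot and its limits, and never on $\delta$, $m$, the lag or the demonstration.
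\item $A\asymp A'$ means $cA'\le A\le CA'$.
\item $\E$ denotes expectation.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{The Robot and Its Limits}

Let $y\in\R^n$ be the joint position, let $r\ge1$, and let $x=(y,\dot y,\dots,y^{(r-1)})$ be the state.
The robot obeys
\begin{equation}
\label{eq:robot}
y^{(r)}=a(x)+b(x)u,\qquad x\in\cX,\quad u\in\cU.
\end{equation}
The following assumptions hold throughout.
\begin{enumerate}[label=A\arabic*)]
\item $a$ and $b$ are smooth on $\R^{rn}$, the $n\times n$ matrix $b(x)$ is invertible, and $a(0)=0$.
\item $\cX\subset\R^{rn}$ is compact, and $\cU\subset\R^n$ is compact and convex.
\item Both $\cX$ and $\cU$ contain a ball $2\rho\B$ with $0<\rho\le1$.
\end{enumerate}
Thus the robot is fully actuated and can rest at a home posture strictly inside its limits.
Purely kinematic limits correspond to $a=0$ and $b=I$.
The limits in \cite{pasandi} are of this kind, with $r=1$ and two boxes.
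Along every motion that respects the limits, $\|\dot x\|\le C$.

\subsection{Imitation with Bounded Output}

A \emph{demonstration with reserve} $m\in[0,\rho]$ is a solution $f$ of the differential equation in \eqref{eq:robot}, with state $x_f$ and measurable input $u_f$, that vanishes for $t\le0$ and satisfies
\begin{equation}
\label{eq:reserve}
x_f(t)+m\B\subset\cX,\qquad u_f(t)+m\B\subset\cU\qquad\forall t.
\end{equation}
It need not be periodic.
Reserve zero means that $f$ is merely feasible.
A \emph{measurement} of $f$ is a measurable function $z$ with $\|z(t)-f(t)\|\le\delta$ for all $t$, and $z=0$ for $t<0$.

A \emph{generator} is any causal rule that turns $z$ into a measurable input $u$.
Causal means that two measurements which agree up to time $t$ give inputs which agree almost everywhere up to time $t$.
The output $y$ solves \eqref{eq:robot} with $x(0)=0$, so the generator knows its own state exactly.
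It may also know $\delta$ and $m$.
It is \emph{admissible} if $x\in\cX$ and $u\in\cU$ at all times, for every demonstration with reserve $m$ and every measurement of it.
For a lag $L\ge0$, define
\begin{equation}
\label{eq:value}
\cE_L(\delta,m)=\inf\ \sup_{f,z}\ \sup_{t\ge0}\ \|y(t)-f(t-L)\|,
\end{equation}
where the infimum is over admissible generators.
The case $L=0$ is trajectory tracking.
The case $L>0$ accepts a constant time shift, as limit cycle tracking does.
We call $\cE_L/\delta$ the \emph{noise gain}.

\begin{rmk}
\label{rmk:continue}
Any sufficiently small state can be brought to rest in unit time by a polynomial arc along which $\|x\|,\|u\|\le\rho$.
Hence a motion with reserve $m\le\rho$ on a sufficiently short interval $[0,T]$ extends to a demonstration.
\end{rmk}

\subsection{The Shape of the Input Limit}
\label{sec:shape}

Let $H(p)=\max_{u\in\cU}p^\top u$ be the support function of $\cU$.
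Where $H$ is differentiable, its gradient is the unique maximizer.
We call $\cU$ \emph{curved} if $H$ is smooth near some point and has a nonzero Hessian there.
For $n\ge2$, balls and ellipsoids are curved.
So are circular cylinders and truncated friction cones.

\begin{rmk}
\label{rmk:semialgebraic}
A semialgebraic $\cU$ is either a polytope or curved.
Indeed, $H$ is then semialgebraic, so it is smooth on a dense open set with finitely many components \cite{bochnak}.
If the Hessian vanishes on this set, the gradient takes finitely many values $v_j\in\cU$ there.
By continuity $H(p)=\max_jp^\top v_j$ for all $p$, and $\cU$ is the convex hull of the $v_j$.
\end{rmk}

\section{Bounded Output Generator}
\label{sec:generator}

In this section $\kappa=0$ if $\cU$ is a polytope, and $\kappa=1/2$ for every other $\cU$ satisfying A2 and A3.
The generator has two parts, a saturation and a filter.
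The saturation must deliver almost the full authority of the actuators although its argument is inexact.

\begin{lem}
\label{lem:sat}
There are a Lipschitz map $\sat:\R^n\to\cU$, a compact convex neighborhood $\cW$ of the origin, and $\eta_0>0$ with the following property.
Each $w\in\partial\cW$ has a unit outer normal $p$ such that, for every $m>0$,
\begin{equation}
\label{eq:sat}
\|\hat w-w\|\le\eta_0m^\kappa\ \Rightarrow\ p^\top\sat(\hat w)\ge H(p)-m/4.
\end{equation}
\end{lem}

For $\kappa=1/2$, the map $\sat$ is the Euclidean projection onto $\cU$.
For a box, one may clip $2\hat w$ componentwise.

The filter has two time scales $h\le\tau$.
Averaging over the short one suppresses noise and preserves the input limit, but it introduces a delay.
A weak correction spread over the long one cancels the delay and consumes part of the reserve.
Put $\mu_j=\int t^j\omega\,dt$.
For $1\le j\le r-1$, fix a smooth function $\omega_j$ supported in $(0,1)$ whose $j$th moment is one and whose other moments of orders $0,\dots,r-1$ vanish.
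Define
\begin{equation}
\label{eq:kernel}
k(t)=\frac1h\,\omega\Big(\frac th\Big)-\frac1\tau\sum_{j=1}^{r-1}\mu_j\Big(\frac h\tau\Big)^{j}\omega_j\Big(\frac t\tau\Big).
\end{equation}
The generator is
\begin{equation}
\label{eq:generator}
\begin{aligned}
\hat s&=(D+1/\tau)^{r-1}(k*z-y),\\
u&=\sat\big(b(x)^{-1}\hat s/h\big).
\end{aligned}
\end{equation}
The measurement is never differentiated, because $D^j(k*z)=k^{(j)}*z$.
The derivatives of $y$ in \eqref{eq:generator} are components of $x$.

\begin{thm}
\label{thm:upper}
Under A1--A3 there are positive constants $\Lambda$, $\epsilon$, $m_0$, $c_0$ such that, if $0<m\le m_0$, $0<\delta\le c_0m^{r+\kappa}$, and
\begin{equation}
\label{eq:tuning}
h=\Lambda\,(\delta/m^\kappa)^{1/r},\qquad \tau=h/(\epsilon m),
\end{equation}
then
\begin{enumerate}
\item the generator \eqref{eq:generator} is admissible and its input is continuous;
\item $\|y(t)-f(t)\|\le C\delta/m^{r-1+\kappa}$ for all $t$, every demonstration with reserve $m$, and every measurement of it.
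\end{enumerate}
\end{thm}

Appendix~\ref{app:upper} proves the lemma and the theorem.
No optimization is solved online apart from the projection.
The state limits do not even appear in \eqref{eq:generator}: they hold because the whole state stays within distance $m$ of that of the demonstrator.

\section{The Price of Bounded Output}
\label{sec:price}

The amplification in Theorem~\ref{thm:upper} is shared by every generator.

\begin{thm}
\label{thm:lower}
Assume A1--A3, and let $\cU$ be a polytope ($\kappa=0$) or curved ($\kappa=1/2$).
There are positive constants $m_0$, $c_0$, $c$ such that
\begin{equation}
\cE_0(\delta,m)\ge c\,\delta/m^{r-1+\kappa}
\end{equation}
whenever $0<m\le m_0$ and $0<\delta\le c_0m^{r+\kappa}$.
\end{thm}

The proof, in Appendix~\ref{app:lower}, follows a simple plan.
A change of size $d$ in the demonstrator's input can be hidden in the noise for a time $h$ with $dh^r\asymp\delta$.
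On a polytope, the demonstrator hides one choice between two vertices, so $d\asymp1$.
On a curved set, it hides about $1/m$ successive choices of size $d\asymp\sqrt m$.
Either way it gains a lead of order $h$ in the $(r-1)$th derivative.
The robot has only the reserve $m$ with which to recover, so the lead lasts for a time of order $h/m$.
The position error then reaches order $h(h/m)^{r-1}$.

The two bounds combine into the main result.

\begin{thm}
\label{thm:law}
Under the assumptions of Theorem~\ref{thm:lower}, there are positive constants $m_0$, $c_0$ such that the following statements hold for $0\le m\le m_0$ and $0<\delta\le c_0m_0^{r+\kappa}$.
\begin{enumerate}
\item If $\delta\le c_0m^{r+\kappa}$, then $\cE_0(\delta,m)\asymp\delta/m^{r-1+\kappa}$.
\item Otherwise $\cE_0(\delta,m)\ge c\,\delta^{1/(r+\kappa)}$.
\item If $a$ is linear, $b$ is constant and $\cX$ is convex, then in both ranges
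\begin{equation}
\label{eq:full}
\cE_0(\delta,m)\asymp\frac{\delta}{\big(m+\delta^{1/(r+\kappa)}\big)^{r-1+\kappa}}.
\end{equation}
In particular, $\cE_0(\delta,0)\asymp\delta^{1/(r+\kappa)}$.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:law} for the proof, and Table~\ref{tab:orders} for the first three orders.
In item 3, the optimal generator makes its own reserve by shrinking the measurement slightly.
It therefore accepts every feasible demonstration, including those that run along the limits.
The exponents depend only on the highest limited derivative.
The shape of the lower-order limits affects the constants alone.

\begin{table}[!t]
\centering
\caption{Optimal orders without lag. The last two columns assume linear dynamics and convex limits.}
\label{tab:orders}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Noise gain} & \multicolumn{2}{c|}{Error at $m=0$}\\\cline{2-5}
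Highest limit & polytope & curved & polytope & curved\\\hline
Velocity & $1$ & $m^{-1/2}$ & $\delta$ & $\delta^{2/3}$\\\hline
Acceleration, torque & $m^{-1}$ & $m^{-3/2}$ & $\delta^{1/2}$ & $\delta^{2/5}$\\\hline
Jerk & $m^{-2}$ & $m^{-5/2}$ & $\delta^{1/3}$ & $\delta^{2/7}$\\\hline
\end{tabular}
\end{table}

\begin{rmk}
For $a=0$ and $b=I$, the proofs of Theorems~\ref{thm:upper} and \ref{thm:lower} need no state limit, and rescaling time then removes the restriction on $\delta$.
The error $e=f-y$ obeys $e^{(r)}=u_f-u$, and measuring $f$ is equivalent to measuring $e$.
So \eqref{eq:law} is also the best accuracy of any output feedback, sliding mode or otherwise, that rejects a matched disturbance with control reserve $m$.
\end{rmk}

\section{Imitation with a Time Lag}
\label{sec:lag}

A generator that may lag sees part of the demonstration before having to reproduce it.
The next theorem tells how much it must see.

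\begin{thm}
\label{thm:lag}
Assume A1--A3 and put $L_*=(\delta/m)^{1/r}$.
There are positive constants $m_0$, $c_0$, $c$, $C$ such that, for $0<m\le m_0$ and $\delta>0$,
\begin{enumerate}
\item if $\delta\le c_0m^r$ and $L\ge CL_*$, then $\cE_L(\delta,m)\le C\delta$;
\item if $r\ge2$ and $\delta\le m^{r+1}$, then for every $L\ge0$,
\begin{equation}
\label{eq:log}
1+\frac{\cE_L(\delta,m)}{\delta}\ge c\,\log\frac{L_*}{L+\delta^{1/r}}.
\end{equation}
\end{enumerate}
\end{thm}

Appendix~\ref{app:lag} contains the proof.
Note that $\delta^{1/r}=m^{1/r}L_*$.
By \eqref{eq:log}, a noise gain of at most $K$ requires $L\ge\frac12e^{-(K+1)/c}L_*$ once $m$ is small enough in terms of $K$.
Hence, for $r\ge2$, $L_*$ is the order of the least lag that keeps the gain bounded.
Unlike the gain without lag, it does not depend on the shape of $\cU$.

This gives a quantitative form to the preference of \cite{pasandi} for limit cycle tracking.
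The required shift tends to zero with the noise, yet it improves the accuracy by a factor of order $m^{-(r-1+\kappa)}$.

\section{Examples}
\label{sec:examples}

\subsection{Manipulation}

Consider first one joint with $\ddot y=u$ and $|u|\le1$.
Let $\delta$ be so small that the state limits play no role, and put $\alpha=1-m$.
The demonstrator moves to $-\delta$, stops, and then accelerates at the rate $\alpha$.
The sensor reads zero until the demonstrator passes $+\delta$, with speed $2\sqrt{\alpha\delta}$.
The mirrored demonstration gives the same readings.
A time $t$ later, the two responses of the robot differ by at most $t^2$.
One of the two errors is therefore at least $\delta+2\sqrt{\alpha\delta}\,t-mt^2/2$.
Maximizing over $t$ gives
\begin{equation}
\cE_0(\delta,m)\ge\frac{2-m}{m}\,\delta.
\end{equation}
A demonstrator that may use $90\%$ of the acceleration thus forces a noise gain of at least $19$.

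Now take an arm $M(y)\ddot y+\beta(y,\dot y)=\beta(0,0)+u$, where $u$ is the motor torque measured from its value at the home posture.
The set $\cX$ may encode joint limits, speed limits and obstacles.
With jointwise torque limits, Theorem~\ref{thm:law} gives a noise gain of order $1/m$ for small noise.
If $n\ge2$ and the sum of the squared torques is limited instead, the order is $m^{-3/2}$.
In both cases the lag needed for a bounded gain has order $\sqrt{\delta/m}$.

\subsection{Bipedal Balance}

For a biped with a fixed support, the linear inverted pendulum model is $\ddot y=\Omega^2(y-u)$ \cite{kajita}.
Here $y\in\R^2$ is the horizontal position of the center of mass, and $u$ is the zero moment point, which must stay in the support region.
With convex state limits, item 3 of Theorem~\ref{thm:law} applies.
If the demonstrator may use the whole support polygon, the best guaranteed error has order $\delta^{1/2}$.
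If the support region has a circular arc in its boundary, the order is $\delta^{2/5}$.

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to constant factors, the accuracy with which a fully actuated robot can imitate a noisy demonstration within its limits.
For polytopic or curved input limits, small reserve and small noise, the optimal noise gain has order $m^{-(r-1+\kappa)}$, and a filter with a saturation attains it.
For linear dynamics and convex limits the law extends to zero reserve.
For $r\ge2$, a lag of order $(\delta/m)^{1/r}$ is what it takes to remove the amplification.

The results concern bounded noise and a common start from rest.
They do not cover underactuation or impacts.
For nonlinear robots with reserve below the order $\delta^{1/(r+\kappa)}$, only the lower bound is proved.
The exact gain at intermediate lags remains open, as does the gain for convex sets that are neither polytopes nor curved.

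\appendices

\section{Proof of Lemma \ref{lem:sat} and Theorem \ref{thm:upper}}
\label{app:upper}

\subsection{The saturation}

Let $\kappa=1/2$.
Let $\sat$ be the projection onto $\cU$, and take $\cW=\cU+\B$ and $\eta_0=1$.
For $w\in\partial\cW$ and any $\hat w$, write
\[
v=\sat(w),\quad p=w-v,\quad \hat v=\sat(\hat w),\quad \hat p=\hat w-\hat v.
\]
Then $p$ is a unit outer normal of $\cW$ at $w$, and $H(p)=p^\top v$.
Moreover $\hat p^\top(v-\hat v)\le0$.
The vectors $p-\hat p$ and $v-\hat v$ add up to $w-\hat w$, so
\[
H(p)-p^\top\hat v\le(p-\hat p)^\top(v-\hat v)\le\tfrac14\|w-\hat w\|^2.
\]
This proves \eqref{eq:sat}.

Let $\cU$ be a polytope, and take $\cW=\cU$.
If a family of facets has no common point, the largest of the distances to these facets has a positive minimum over $\R^n$.
There are finitely many families.
So there is $\eta_0>0$ such that the facets meeting any one closed ball of radius $2\eta_0$ have a common point.
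Take a smooth partition of unity $\{\psi_i\}$ made of lattice translates of one function, with $\psi_i$ supported in $w_i+\eta_0\B$.
Let $v_i$ be a common point of the facets that meet $w_i+2\eta_0\B$, or $v_i=0$ if there are none.
Put $\sat=\sum_i\psi_iv_i$.

Given $w\in\partial\cU$, choose a facet through $w$, with unit outer normal $p$.
If $\|\hat w-w\|\le\eta_0$ and $\psi_i(\hat w)>0$, then $v_i$ lies in this facet.
Hence $p^\top\sat(\hat w)=H(p)$, and Lemma~\ref{lem:sat} is proved.

\subsection{The filter}

Put $\sigma=h/\tau=\epsilon m$.
Assume $h\le\tau\le1$, so that also $h\le\sigma$.
This will be ensured at the end.
Until then, the constants $C$ do not depend on $\epsilon$ or $\Lambda$.

Write $k=k_h+k_\tau$, where $k_h\ge0$ is the first term of \eqref{eq:kernel}.
By construction $\int k=1$, and the moments of $k$ of orders $1,\dots,r-1$ vanish.
For $1\le i\le r$ and $0\le j\le r-1$,
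\[
\|k_\tau\|_1\le C\sigma,\quad \|t^ik\|_1\le Ch\tau^{i-1},\quad \|k^{(j)}\|_1\le Ch^{-j}.
\]
Let $g=k*f$.
Since $\|f^{(r)}\|\le C$, Taylor's formula with a remainder of order $r-j$ gives
\begin{equation}
\label{eq:bias}
\|g^{(j)}-f^{(j)}\|\le Ch\tau^{r-1-j},\qquad 0\le j\le r-1.
\end{equation}
Define the noise-free counterparts of the signals in \eqref{eq:generator},
\[
e=g-y,\quad s=(D+1/\tau)^{r-1}e,\quad w=b(x)^{-1}s/h,
\]
and put $\hat w=b(x)^{-1}\hat s/h$.
We have $\|\hat s-s\|\le C\delta h^{1-r}$.
As long as $x\in\cX$, it follows that
\begin{equation}
\label{eq:noise}
\|\hat w-w\|\le C\delta h^{-r}=C\Lambda^{-r}m^\kappa\le\eta_0m^\kappa,
\end{equation}
where we fix $\Lambda$ large enough for the last inequality.

\subsection{The variable $w$ stays in $\cW$}

The closed loop is continuous in $t$ and locally Lipschitz in $x$.
So it has a unique local solution, $u$ is continuous, and $w$ is continuously differentiable.
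At $t=0$ we have $w=0$ and $x=x_f$.
Suppose there is a first time $t_1$ at which $w\in\partial\cW$ or $\|x-x_f\|=m$.

On $[0,t_1]$ we have $x\in\cX$ by \eqref{eq:reserve}, and hence $\|s\|\le Ch$.
With zero initial conditions, the operators $(D+1/\tau)^{-1}$ and $D(D+1/\tau)^{-1}$ have gains at most $\tau$ and $2$ in the supremum norm.
Therefore $\|e^{(j)}\|\le Ch\tau^{r-1-j}$ for $j\le r-1$.
With \eqref{eq:bias},
\begin{equation}
\label{eq:errors}
\|y^{(j)}-f^{(j)}\|\le Ch\tau^{r-1-j},\qquad 0\le j\le r-1.
\end{equation}
In particular $\|x-x_f\|\le Ch\le C\epsilon m<m$ for small $\epsilon$.
So $w(t_1)\in\partial\cW$.

The bounds on $e^{(j)}$ also give
\[
\dot s=e^{(r)}+\sum_{j=1}^{r-1}\binom{r-1}{j}\tau^{-j}e^{(r-j)}=g^{(r)}-y^{(r)}+O(\sigma).
\]
Put $\bar u=k_h*u_f$.
For $0\le\theta\le h$ we have $x_f(t-\theta)=x(t)+O(h)$, and so
\[
g^{(r)}=k_h*f^{(r)}+O(\sigma)=a(x)+b(x)\bar u+O(\sigma).
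\]
The time derivative of $b(x)^{-1}$ is bounded and $s=O(\sigma)$.
Consequently
\begin{equation}
\label{eq:wdot}
h\dot w=\bar u-u+O(\sigma).
\end{equation}

Let $p$ be the normal at $w(t_1)$ given by Lemma~\ref{lem:sat}.
Since $k_h$ is a probability density and $\cU$ is convex, $\bar u+m\B\subset\cU$.
Hence $p^\top\bar u\le H(p)-m$.
By \eqref{eq:sat} and \eqref{eq:noise}, $p^\top u(t_1)\ge H(p)-m/4$.
Fixing $\epsilon\le1$ small enough, we obtain
\[
h\,p^\top\dot w(t_1)\le-\tfrac34m+C\epsilon m<0.
\]
But $p^\top w(t)\le p^\top w(t_1)$ for $t\le t_1$, which is a contradiction.

No such $t_1$ exists.
So the solution is global, the limits hold, and \eqref{eq:errors} holds for all $t$.
For $j=0$ its right side is a constant times $\delta/m^{r-1+\kappa}$.
Finally, $h\le\tau\le1$ holds with $m_0=\rho$ and $c_0=(\epsilon/\Lambda)^r$.

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

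Fix an admissible generator, and let $m\le\rho/2$.
We construct a random demonstration with finitely many outcomes and bound the expected error from below.
Write \eqref{eq:robot} as $\dot x=F(x,u)=A(x)+B(x)u$.
The matrix $B(x)$ has full column rank.

\subsection{The covectors}

We choose $p_0,q\in\R^n$ and a compact set $\cP$ near which $H$ is smooth.
\begin{itemize}
\item If $\cU$ is curved, choose a closed ball $\cP$ about a point $p_0$, and a vector $q$, with $q^\top\nabla^2H\,q\ge c$ on $\cP$.
Scale $q$ so that $p_0\pm q$ are interior to $\cP$.
\item If $\cU$ is a polytope, take $p_0=0$.
Choose $q$ so that each of $\pm q$ is maximized at a single vertex; the two vertices are different.
Let $\cP$ consist of two small closed balls about $\pm q$, on each of which $\nabla H$ is constant.
\end{itemize}
Write $v=\nabla H$.
For $p\in\cP$, $u\in\cU$ and small $\zeta\in\R^n$,
\[
(p+\zeta)^\top u\le H(p+\zeta)\le(p+\zeta)^\top v(p)+C\|\zeta\|^2.
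\]
Taking for $\zeta$ a small fixed multiple of $u-v(p)$ gives $p^\top(v(p)-u)\ge c\|v(p)-u\|^2$.
Put $\alpha=1-m/\rho$.
Then $\alpha\cU+m\B\subset\cU$ by convexity, and
\begin{equation}
\label{eq:growth}
p^\top(\alpha v(p)-u)\ge c\|\alpha v(p)-u\|^2-Cm.
\end{equation}

\subsection{The random demonstration}

Let $h>0$ and an integer $N\ge1$ be given, with $N=1$ for a polytope.
Both are chosen later, and the constants do not depend on them.
Take independent fair signs $\xi_1,\dots,\xi_N$ and define
\[
S_0=0,\qquad d_i=\frac{1-|S_{i-1}|}{\sqrt N},\qquad S_i=S_{i-1}+d_i\xi_i.
\]
This is a martingale in $[-1,1]$.
Put $\vartheta=(\E S_N^2)^{1/2}$.
Then $\E|S_{i-1}|\le\vartheta\le1$, so $\vartheta^2=\sum_i\E d_i^2\ge(1-\vartheta)^2$.
Therefore
\begin{equation}
\label{eq:variance}
\sum_{i=1}^N\E d_i^2\ge\tfrac14.
\end{equation}

Choose $P_0,Q\in\R^{rn}$ with $B(0)^\top P_0=p_0$ and $B(0)^\top Q=q$.
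Put $t_i=ih$, and call $[t_{i-1},t_i)$ step $i$.
Start from $x_f=0$ and $P=P_0$.
At the beginning of step $i$, for $i\le N$, add $d_i\xi_iQ$ to $P$.
At all other times let
\begin{equation}
\label{eq:extremal}
\begin{aligned}
\dot x_f&=F(x_f,u_f),&\dot P&=-\partial_xF(x_f,u_f)^\top P,\\
u_f&=\alpha v(p),& p&=B(x_f)^\top P.
\end{aligned}
\end{equation}
If $i$ jumps have occurred by time $t\le1$, then $x_f=O(t)$, $P=P_0+S_iQ+O(t)$ and $p=p_0+S_iq+O(t)$, for as long as $p\in\cP$ and $x_f\in\cX$.
So there is a constant $T_0\in(0,1]$ such that the solution exists on $[0,T_0]$, with $p\in\cP$ and $\|x_f\|\le\rho$.
For small $T_0$, each outcome extends to a demonstration with reserve $m$ by Remark~\ref{rmk:continue}.
We assume $Nh\le T_0$.

Fix $\xi_1,\dots,\xi_{i-1}$, and mark by $\pm$ the two continuations with $\xi_i=\pm1$.
We claim that, during step $i$,
\begin{equation}
\label{eq:branches}
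\|u_f^+-u_f^-\|\ge c\,d_i,\qquad \|f^+-f^-\|\le C_2\,d_ih^r.
\end{equation}
For a polytope this holds because $d_1=1$, the two inputs are distinct constants, and $f^{(r)}$ is bounded.
In the curved case, the two continuations start with the same $x_f$ and with $P^+-P^-=2d_iQ$.
Gronwall's inequality gives
\[
x_f^+-x_f^-=O(d_ih),\qquad P^+-P^-=2d_iQ+O(d_ih).
\]
Hence $p^+-p^-=2d_iq+O(d_iT_0)$.
For small $T_0$, the bound on the Hessian gives $q^\top(v(p^+)-v(p^-))\ge cd_i$, which is the first inequality.
Also $u_f^+-u_f^-=O(d_i)$, so the $r$th derivatives of $f^\pm$ differ by $O(d_i)$.
Integrating $r$ times gives the second.

During step $i$ let the sensor read $z=(f^++f^-)/2$, and from time $t_N$ on let $z=f$.
By \eqref{eq:branches} this is a valid measurement if
\begin{equation}
\label{eq:h}
C_2h^r=\delta\sqrt N.
\end{equation}
On $[0,t_i)$ the measurement depends only on $\xi_1,\dots,\xi_{i-1}$.
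By causality, so does the input $u$ of the robot.
Put $\tilde u=u_f-u$ and $\tilde x=x_f-x$.
At almost every time in step $i$,
\[
\E\big[\|\tilde u\|^2\,\big|\,\xi_1,\dots,\xi_{i-1}\big]\ge\tfrac14\|u_f^+-u_f^-\|^2\ge c\,d_i^2.
\]
Together with \eqref{eq:variance}, this yields
\begin{equation}
\label{eq:mismatch}
\E\int_0^{t_N}\|\tilde u\|^2dt\ge c\,h.
\end{equation}

\subsection{The demonstrator gains a lead}

Define the lead $\Gamma=P^\top\tilde x$, which starts at zero.
Between jumps, \eqref{eq:extremal} and Taylor's formula give
\[
\begin{aligned}
\dot\Gamma&=P^\top\big(F(x_f,u_f)-F(x,u_f)-\partial_xF(x_f,u_f)\tilde x\big)\\
&\quad+P^\top B(x)\tilde u\\
&=p^\top\tilde u+O\big(\|\tilde x\|^2+\|\tilde x\|\|\tilde u\|\big).
\end{aligned}
\]
By \eqref{eq:growth} and Young's inequality,
\[
\dot\Gamma\ge c\|\tilde u\|^2-C\|\tilde x\|^2-Cm.
\]
The inequalities of Gronwall and Cauchy--Schwarz give $\|\tilde x(t)\|^2\le Ct\int_0^t\|\tilde u\|^2$.
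So, for small $T_0$, the integral of the second term is absorbed by half the integral of the first.

The jump of $\Gamma$ at $t_{i-1}$ is $d_i\xi_iQ^\top\tilde x(t_{i-1})$.
It has mean zero, since $d_i$ and $\tilde x(t_{i-1})$ depend only on earlier signs.
With \eqref{eq:mismatch}, we obtain constants $c_1,C_1>0$ such that
\begin{equation}
\label{eq:lead}
\E\,\Gamma(t)\ge2c_1h-C_1mt,\qquad t_N\le t\le T_0.
\end{equation}

We now choose the parameters.
Let $m\le c_1/(2C_1)$.
In the curved case take $N=\lfloor c_1/(2C_1m)\rfloor$.
In both cases $\sqrt N\asymp m^{-\kappa}$.
Define $h$ by \eqref{eq:h}, so that $h^r\asymp\delta/m^\kappa$, and put $T=c_1h/(C_1m)$.
Then $t_N\le T/2$.
Moreover $T\le T_0$ if $\delta\le c_0m^{r+\kappa}$ with $c_0$ small.
By \eqref{eq:lead}, $\E\,\Gamma\ge c_1h$ on $[T/2,T]$.

\subsection{The lead produces a position error}

Split $P$ into blocks $P_{[0]},\dots,P_{[r-1]}\in\R^n$, so that $\Gamma=\sum_jP_{[j]}^\top(f-y)^{(j)}$.
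There are no jumps on $[T/2,T]$.
There $(x_f,P)$ solves the smooth system \eqref{eq:extremal} in a fixed compact set, so the derivatives of $P$ up to order $r-1$ are bounded.
Let $\phi(t)=(2/T)\,\omega(2t/T-1)$.
Integrating by parts and using $T\le1$,
\[
\begin{aligned}
\int\phi\,\Gamma\,dt&=\sum_{j=0}^{r-1}(-1)^j\int\big(D^j(\phi P_{[j]})\big)^\top(f-y)\,dt\\
&\le CT^{1-r}\sup_t\|f-y\|.
\end{aligned}
\]
The left side has expectation at least $c_1h$.
So for some outcome
\[
\sup_t\|f-y\|\ge c\,hT^{r-1}\ge c\,\delta/m^{r-1+\kappa}.
\]

\section{Proof of Theorem \ref{thm:law}}
\label{app:law}

Take $m_0\le\rho/2$ and $c_0$ small enough for both Theorems~\ref{thm:upper} and \ref{thm:lower}.
Item 1 is their conjunction.

Put $m_*=(\delta/c_0)^{1/(r+\kappa)}\le m_0$, and let $m<m_*$.
Every demonstration with reserve $m_*$ has reserve $m$.
So $\cE_0(\delta,m)\ge\cE_0(\delta,m_*)\asymp m_*$, which is item 2.

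Under the hypotheses of item 3, let $\alpha=1-m_*/\rho$.
If $f$ is a feasible demonstration, then $\alpha f$ solves the dynamics with state $\alpha x_f$ and input $\alpha u_f$.
By convexity it has reserve $m_*$, and $\alpha z$ is a measurement of it.
Feed $\alpha z$ to the generator \eqref{eq:generator} tuned for $m_*$.
The limits hold, and
\[
\|y-f\|\le\|y-\alpha f\|+(1-\alpha)\|f\|\le Cm_*.
\]
Thus $\cE_0\asymp m_*$ for $m<m_*$.
Together with item 1, this is \eqref{eq:full}.

\section{Proof of Theorem \ref{thm:lag}}
\label{app:lag}

\subsection{A lag of order $L_*$ is sufficient}

We use the Landau--Kolmogorov inequality \cite{kwong}.
On a half-line, for $0\le j<r$,
\begin{equation}
\label{eq:LK}
\sup\|\phi^{(j)}\|\le C\big(\sup\|\phi\|\big)^{1-j/r}\big(\sup\|\phi^{(r)}\|\big)^{j/r}.
\end{equation}

We first show how to join two nearby motions.
Let $\Delta$ have a bounded $r$th derivative on $[0,1]$, with $\|\Delta\|\le2\delta$.
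Fix smooth functions $\chi$ and $\chi_1$ with values in $[0,1]$.
Let $\chi=0$ near $0$ and $\chi=1$ on $[1/2,1]$.
Let $\chi_1=0$ on $[0,1/2]$ and $\chi_1=1$ near $1$.
Let $J$ denote integration from $0$.
Leibniz's rule gives $\chi\Delta^{(r)}=\sum_{j=0}^r(-1)^j\binom rjD^{r-j}(\chi^{(j)}\Delta)$.
Hence $J^r(\chi\Delta^{(r)})=\chi\Delta+R$, where
\[
R=\sum_{j=1}^r(-1)^j\binom rjJ^j(\chi^{(j)}\Delta)=O(\delta).
\]
On $[1/2,1]$, $R$ is a polynomial of degree less than $r$, so all its derivatives there are $O(\delta)$.
Put $\phi=\chi\Delta+(1-\chi_1)R$.
This function vanishes near $0$ and equals $\Delta$ near $1$.
After rescaling to an interval of length $\ell$, it satisfies
\begin{equation}
\label{eq:join}
\phi=O(\delta),\qquad \phi^{(r)}=\chi\Delta^{(r)}+O(\delta/\ell^r).
\end{equation}

Let $\ell=\Lambda_1L_*$ with a constant $\Lambda_1\ge1$.
For each $i\ge0$, at time $(i+1)\ell$, the generator selects a demonstration $f_i$ with reserve $m$ that is within $\delta$ of $z$ up to that time.
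The selection uses only the data received so far.
One exists, since $f$ qualifies.
On $[i\ell,(i+1)\ell]$ define $g=f_i+\phi$, with $\phi$ built from $\Delta=f_{i+1}-f_i$.
Put $g=0$ for $t\le0$.
The pieces join with $r-1$ continuous derivatives.
By \eqref{eq:join}, $\|g-f\|\le C\delta$ and
\[
g^{(r)}=(1-\chi)f_i^{(r)}+\chi f_{i+1}^{(r)}+O(\Lambda_1^{-r}m).
\]

Apply \eqref{eq:LK} on $(-\infty,(i+1)\ell]$.
It shows that the states of $g$, $f_i$ and $f_{i+1}$ are all within $C\delta^{1/r}$ of $x_f$ there.
So the input that produces $g$ is
\[
(1-\chi)u_{f_i}+\chi u_{f_{i+1}}+O\big(\delta^{1/r}+\Lambda_1^{-r}m\big).
\]
Take $\Lambda_1$ large and $c_0$ small.
Then both the state deviation and the last term are at most $m$.
By \eqref{eq:reserve} and the convexity of $\cU$, the motion $g$ respects the limits.

The piece of $g$ on $[i\ell,(i+1)\ell]$ is known at time $(i+2)\ell$.
So $y(t)=g(t-L)$ is causal for every $L\ge2\ell$.
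This proves item 1.

\subsection{A lag of order $L_*$ is necessary}

Put $s_0=\delta^{1/r}$ and $T_1=L+s_0$.
We may assume $L_*\ge16T_1$, since otherwise \eqref{eq:log} holds for small $c$.
Fix an admissible generator with worst-case error $E$.
We only use times up to $3L_*$, and $L_*\le m$ by hypothesis.
At these times the state of the robot is $O(m)$.

Fix a unit vector $p$, and let $v$ maximize $p^\top v$ over $b(0)\cU$.
Then $p^\top v>0$, and the robot satisfies
\begin{equation}
\label{eq:onesided}
p^\top y^{(r)}\le p^\top v+Cm.
\end{equation}
For $0\le s\le s_0$ and $\alpha\in[1/2,1]$, consider
\[
f_s(t)=\alpha v\,\max(t-s,0)^r/r!,\qquad t\le3L_*.
\]
Its state is $O(m)$, so its input is $b(0)^{-1}f_s^{(r)}+O(m)$, uniformly in $\alpha$.
Take $\alpha=1-C_3m$ with $C_3$ large, and let $m_0$ be small.
Then $f_s$ has reserve $m$, and it extends to a demonstration by Remark~\ref{rmk:continue}.

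Let $y$ be the response to the exact measurement of $f_{s_0}$, and put
\[
\gamma(t)=p^\top\big(y(t+L)-f_{s_0}(t)\big),\qquad|\gamma|\le E.
\]
Fix $T\in[T_1,L_*]$.
Consider the earlier start $s=s_0-c_3\delta T^{1-r}$, with a small constant $c_3\le1$.
Then $s\ge0$, because $T\ge s_0$.
Also $\|f_s-f_{s_0}\|\le\delta$ on $[0,2T]$.
So $f_s$ has a measurement that equals $f_{s_0}$ up to time $2T$ and is exact afterwards.
Let $y_T$ be the response to it, and put
\[
\gamma_T(t)=p^\top\big(y_T(t+L)-f_s(t)\big),\qquad|\gamma_T|\le E.
\]
Since $T+L\le2T$, causality gives
\begin{equation}
\label{eq:compare}
\gamma^{(r-1)}(T)=\gamma_T^{(r-1)}(T)+\alpha c_3(p^\top v)\,\delta T^{1-r}.
\end{equation}

On $[T,T+L_*]$ we have $\gamma_T^{(r)}\le Cm$ by \eqref{eq:onesided}.
By the mean value theorem for divided differences, this interval contains a point where $|\gamma_T^{(r-1)}|\le CEL_*^{1-r}$.
Integrate back from that point to $T$, and use $mL_*=\delta L_*^{1-r}$.
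This gives $\gamma_T^{(r-1)}(T)\ge-C(E+\delta)L_*^{1-r}$.
With \eqref{eq:compare}, for every $T\in[T_1,L_*]$,
\begin{equation}
\label{eq:hedge}
\gamma^{(r-1)}(T)\ge c\,\delta T^{1-r}-C(E+\delta)L_*^{1-r}.
\end{equation}
In words, the robot must keep guarding against a slightly earlier start.
It remains to show that this makes it drift.

Take a smooth $\psi$ with values in $[0,1]$ and support in $[T_1,L_*]$, equal to one on $[2T_1,L_*/2]$, with $|\psi^{(j)}(T)|\le CT^{-j}$ for $j\le r-1$.
Since $r\ge2$, the function $T^{r-2}$ is a polynomial of degree less than $r-1$.
So $D^{r-1}(T^{r-2}\psi)$ vanishes outside $[T_1,2T_1]\cup[L_*/2,L_*]$, and it is $O(1/T)$ on these two intervals.
Its $L^1$ norm is therefore at most $C$.
Multiply \eqref{eq:hedge} by $T^{r-2}\psi$, and integrate the left side by parts:
\[
CE\ge c\,\delta\log\frac{L_*}{4T_1}-C(E+\delta).
\]
As $L_*\ge16T_1$, the logarithm is at least $\frac12\log(L_*/T_1)$.
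This proves \eqref{eq:log}.

\begin{thebibliography}{99}

\bibitem{pasandi}
V.~Pasandi, H.~Sadeghian, M.~Keshmiri, and D.~Pucci, ``An integrated programmable CPG with bounded output,'' arXiv:2204.07766, 2022.

\bibitem{zanasi}
R.~Zanasi, C.~Guarino Lo~Bianco, and A.~Tonielli, ``Nonlinear filters for the generation of smooth trajectories,'' \emph{Automatica}, vol.~36, 2000.

\bibitem{kroger}
T.~Kr\"oger and F.~M. Wahl, ``Online trajectory generation: Basic concepts for instantaneous reactions to unforeseen events,'' \emph{IEEE Trans. Robot.}, vol.~26, 2010.

\bibitem{berscheid}
L.~Berscheid and T.~Kr\"oger, ``Jerk-limited real-time trajectory generation with arbitrary target states,'' in \emph{Robotics: Science and Systems}, 2021.

\bibitem{garone}
E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol.~75, 2017.

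\bibitem{kohler}
J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Analysis and design of model predictive control frameworks for dynamic operation -- An overview,'' arXiv:2307.03004, 2023.

\bibitem{levant}
A.~Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol.~76, 2003.

\bibitem{seeber}
R.~Seeber and H.~Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' arXiv:2111.12638, 2021.

\bibitem{rote}
G.~Rote, ``Pursuit-evasion with imprecise target location,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2003.

\bibitem{klein}
K.~Klein and S.~Suri, ``Trackability with imprecise localization,'' in \emph{Algorithmic Foundations of Robotics XI}. Springer, 2015.

\bibitem{slotine}
J.-J. Slotine and S.~S. Sastry, ``Tracking control of non-linear systems using sliding surfaces, with application to robot manipulators,'' \emph{Int. J. Control}, vol.~38, 1983.

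\bibitem{biagiotti}
L.~Biagiotti and C.~Melchiorri, ``FIR filters for online trajectory planning with time- and frequency-domain specifications,'' \emph{Control Eng. Pract.}, vol.~20, 2012.

\bibitem{blanchini}
F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{mertens}
J.-F. Mertens and S.~Zamir, ``The maximal variation of a bounded martingale,'' \emph{Israel J. Math.}, vol.~27, 1977.

\bibitem{bochnak}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{kajita}
S.~Kajita \emph{et al.}, ``Biped walking pattern generation by using preview control of zero-moment point,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2003.

\bibitem{kwong}
M.~K. Kwong and A.~Zettl, \emph{Norm Inequalities for Derivatives and Differences}, Lecture Notes in Mathematics, vol.~1536. Springer, 1992.

\end{thebibliography}

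\end{document}
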